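\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BZD}{\mathbf{BZD}}
\newcommand{\HD}{\mathbf{HD}}
\newcommand{\ZD}{\mathbf{ZD}}
\newcommand{\LD}{\mathbf{LD}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ty}{\tilde y}
\newcommand{\tx}{\tilde x}

\begin{document}

\title{\bf A class of balanced zonoid depths: robust, convex and computable by linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Abstract}\end{center}

The usual affine invariant depths with convex contours are of two kinds. The halfspace and projection depths resist outliers, but are hard to compute in high dimensions. The Mahalanobis, zonoid and $L_q$-norm zonoid depths are easy to compute, but one outlier can ruin them. We construct a class of \emph{balanced zonoid depths} with the merits of both kinds. For $n$ points in any dimension $d$, their regions are described by linear programs with $O(n^2)$ variables, and their values stay positive outside the convex hull of the data. Replacing one observation changes them by at most $3/n$. They converge uniformly at the rate $n^{-1/2}$ under every distribution, with no moment condition. Above a threshold that may be chosen arbitrarily small, they lie between $1/(d+1)$ times and twice the halfspace depth.

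\vspace{2mm}
{\small {\bf\itshape Key words:} Balanced zonoid depth; Halfspace depth; Outside problem; Robustness; Linear programming}

\vspace{2mm}
{\small {\bf Mathematics Subject Classification Codes:} 62H05; 62G35; 52A21; 90C05}

\section{Introduction}

A statistical depth orders the points of $\R^d$ from the center of a distribution $P$ outwards. The prototype is the halfspace depth of \cite{Tuk1975},
\[
\HD(x,P)=\inf\{P(H): H \text{ is a closed halfspace containing } x\}.
\]
Let $P_n$ be the empirical measure of $\mathcal X^n=\{X_1,\dots,X_n\}\subset\R^d$. The halfspace depth has the four defining properties of \cite{ZS2000}, and its contours are convex. One observation changes $\HD(x,P_n)$ by at most $1/n$, and $\HD(\cdot,P_n)$ is uniformly consistent whatever $P$ is \citep{DG1992}. However, it is NP-hard to compute when $d$ is part of the input \citep{JP1978}. The known exact algorithms for the simplicial depth \citep{Liu1990} and the projection depth \citep{Zuo2003} also take time exponential in $d$.

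Other depths give up robustness in exchange for easy computation. The Mahalanobis depth is one of them. Another is the zonoid depth of \cite{KM1997},
\begin{equation}\label{eq:ZD}
\ZD(x,P_n)=\sup\Big\{\alpha:\ x=\sum_{i=1}^n w_iX_i,\ \ w\in\mathbb S^{n-1},\ \ n\alpha w_i\le 1\ \ \forall i\Big\},
\end{equation}
where $\mathbb S^{n-1}=\{w\in\R^n: w_i\ge0,\ \sum_i w_i=1\}$ and $\sup\emptyset=0$. Like the halfspace depth, it is zero outside the convex hull of the data. This \emph{outside problem} is an obstacle in classification \citep{LMM2014}.

\cite{LLL2017} removed the problem by allowing weights of either sign. Their $L_q$-norm zonoid depth is $\LD_q=1/(1+S_q)$, where
\[
S_q(x,P_n)=\inf\Big\{\Big(\frac1n\sum_{i=1}^n|np_i-1|^q\Big)^{1/q}:\ \sum_{i=1}^n p_iX_i=x,\ \sum_{i=1}^n p_i=1\Big\}.
\]
It is positive everywhere, as the projection depth is, and it is computed by convex programming. But it is not robust. It equals one at the sample mean, so sending a single observation to infinity changes the depth function by almost one in the supremum norm. Extensions of the halfspace depth beyond the convex hull, such as that of \cite{ND2021}, keep robustness but also keep the computational cost.

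One would therefore like a depth that is affine invariant, has convex contours, has no outside problem, is as stable as the halfspace depth, and is computable in time polynomial in both $n$ and $d$. None of the notions compared by \cite{MM2022} is known to qualify, even if the outside problem is ignored. For example, the spatial depth is neither affine invariant nor quasi-concave, and convex hull peeling is constant on the hull of data in convex position.

Some parts of this goal have been reached in computational geometry. The value $\HD(x,P_n)$ can be approximated within a factor of order $d$ \citep{AK1998}. One point of halfspace depth of order $1/d^2$ can be found in polynomial time \citep{CEMST1996}, and \cite{Che2024} improved this to $1/d$ by means of radial isotropic position. Intersecting the convex hulls of the blocks of a random partition, as in algorithms for Tverberg partitions \citep{HZ2021}, gives a tractable set between two halfspace depth regions, but that set depends on the partition. These methods give a number, a point or a random set. They do not give a depth function that is quasi-concave in $x$ and stable in $P$.

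In this paper we construct such a function, with all the properties listed above. It comes from a single change in \eqref{eq:ZD}, and that change works only because of the signed weights of \cite{LLL2017}. Up to a factor $2(d+1)$, the new depth agrees with the halfspace depth wherever it exceeds a chosen threshold. To our knowledge, it is the first affine invariant, quasi-concave depth that is computable in polynomial time and has the distribution-free stability and consistency of the halfspace depth.

Section~\ref{Sec:MMS} gives the construction and the theorems. Section~\ref{Sec:Ill} treats computation and some examples, and Section~\ref{Sec:Con} lists what remains open. The proofs are in the Appendix.

\section{Methodology and main results}\label{Sec:MMS}

We first explain how \eqref{eq:ZD} is modified. We then pass to the population version and state the results, which hold for every Borel probability measure $P$ on $\R^d$.

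The constraint in \eqref{eq:ZD} may be written as $n\alpha w_i\le\sum_j w_j$. It limits the share of each observation in the total mass. It does not limit its share in a first moment, and this is why a remote point can drag the regions away. We impose the same limit on all first moments at once. For $\alpha\in(0,1]$, call $w\in\mathbb S^{n-1}$ \emph{$\alpha$-balanced} if
\begin{equation}\label{eq:bal}
n\alpha\, w_i|\ell(X_i)|\le\sum_{j=1}^n w_j|\ell(X_j)|\qquad\text{for all $i$ and all affine functions }\ell:\R^d\to\R .
\end{equation}
The zonoid constraint is the case $\ell\equiv1$. Bounding such shares by reweighting is familiar for least squares leverages \citep{CLMMPS2015}. The advantage of first powers is that \eqref{eq:bal} is linear in $w$.

Write $\ty=(1,y^\top)^\top\in\R^{d+1}$. The right side of \eqref{eq:bal} is the support function of the zonotope $\sum_j[-w_j\tilde X_j,w_j\tilde X_j]$. Hence the infinitely many inequalities \eqref{eq:bal} hold if and only if there are numbers $c_{ij}$ with
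\begin{equation}\label{eq:signed}
n\alpha\,w_i\tilde X_i=\sum_{j=1}^n c_{ij}\tilde X_j,\qquad -w_j\le c_{ij}\le w_j,\qquad i,j=1,\dots,n .
\end{equation}
Thus each weighted observation must itself be reproduced by signed weights of small $L_\infty$-norm relative to $w$, much as in the definition of $\LD_\infty$.

The signs cannot be dropped. Suppose that the observations are distinct and that we require $0\le c_{ij}\le w_j$, as in the ordinary lift zonoid. Let $X_i$ be a vertex of the convex hull of $\{X_j:w_j>0\}$, and let $\ell$ be positive at $X_i$ and negative at the other points of this set. Then \eqref{eq:signed} gives $n\alpha\le1$. So with nonnegative coefficients, the outside problem would leave no level above $1/n$.

Now fix a constant $\gamma\in[0,1/(d+1)]$, and put $\tau_\alpha=\max\{1,\gamma/\alpha\}$. Define
\begin{equation}\label{eq:Rn}
R_\alpha(P_n)=\Big\{\sum_{i=1}^n p_iX_i:\ \sum_{i=1}^n p_i=1,\ \ |p_i|\le\tau_\alpha w_i\ \ \forall i,\ \ w\text{ is $\alpha$-balanced}\Big\}.
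\end{equation}
For $\alpha\ge\gamma$ the constraints force $p=w$, so $R_\alpha(P_n)$ is the set of $\alpha$-balanced means. For $\alpha<\gamma$ the $p_i$ may be negative, and the regions grow beyond the convex hull.

For the population version, let $g\ge0$ be a Borel function with $\int g(y)\|\ty\|\,dP<\infty$, and put
\[
Z(P,g)=\Big\{\int c(y)g(y)\,\ty\,dP(y):\ c\text{ Borel},\ |c|\le1\Big\}\subset\R^{d+1}.
\]
This zonoid is compact, convex and symmetric about the origin. Its support function is $u\mapsto\int g|u^\top\ty|\,dP$. Let $\G_\alpha(P)$ consist of those $g$ for which
\begin{equation}\label{eq:G}
\int g\,dP=1\qquad\text{and}\qquad \alpha\,g(y)\,\ty\in Z(P,g)\quad\text{for $P$-almost all }y .
\end{equation}
The \emph{balanced zonoid regions} and the \emph{balanced zonoid depth} are
\begin{align*}
R_\alpha(P)&=\{x\in\R^d:\ \tx\in\tau_\alpha Z(P,g)\text{ for some }g\in\G_\alpha(P)\},\\
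\BZD(x,P)&=\sup\{\alpha\in(0,1]:\ x\in R_\alpha(P)\}.
\end{align*}
For $P=P_n$ we recover \eqref{eq:Rn} by taking $g(X_i)=nw_i$, after averaging $p$ and $w$ over tied observations. The dependence on $\gamma$ is suppressed in the notation, and none of the constants below depends on it.

The first theorem says that this is a statistical depth function.

\begin{theorem}\label{th:depth}
For every $P$ the following hold.
\begin{itemize}
\item[(P1)] \emph{Affine invariance.} $\BZD(Tx,P\circ T^{-1})=\BZD(x,P)$ for every invertible affine map $T$.
\item[(P2)] \emph{Convex regions.} For $\alpha\in(0,1]$, the set $\{x:\BZD(x,P)\ge\alpha\}$ equals $R_\alpha(P)$ and is compact and convex. The depth attains its maximum, is nonincreasing along rays from a deepest point, and vanishes at infinity.
\item[(P3)] \emph{Maximality at the center.} If $P$ is centrally symmetric about $\theta$, then $\theta$ is a deepest point.
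\item[(P4)] \emph{No outside problem.} If $\gamma>0$, then $\BZD(\cdot,P)$ is positive on the affine hull of the support of $P$.
\end{itemize}
\end{theorem}

In particular, if $\gamma>0$ and the sample covariance matrix is nonsingular, then $\BZD(\cdot,P_n)$ is positive on all of $\R^d$.

The next theorem separates the new depth from the zonoid and $L_q$-norm zonoid depths. Its constant depends on neither the dimension nor the distributions.

\begin{theorem}\label{th:stable}
For all $P$ and $Q$,
\[
\sup_{x\in\R^d}|\BZD(x,P)-\BZD(x,Q)|\le3\sup_{A\ \mathrm{Borel}}|P(A)-Q(A)| .
\]
In particular, replacing $k$ of $n$ observations by arbitrary points changes the sample depth by at most $3k/n$ at every $x$.
\end{theorem}

Consistency does not follow from this, because $P_n$ need not approach $P$ in total variation. The sample depth also optimizes over $n$ free weights, so overfitting has to be ruled out.

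\begin{theorem}\label{th:rate}
There are an absolute constant $C$, and constants $C_d$ depending only on $d$, with the following property. If $X_1,\dots,X_n$ are i.i.d.\ from any $P$ and $\beta\in(0,1)$, then with probability at least $1-\beta$,
\[
\sup_{x\in\R^d}|\BZD(x,P_n)-\BZD(x,P)|\le\frac{\min\{C_d,\ Cd\log^2(2n)\}+3\sqrt{\log(1/\beta)}}{\sqrt n}.
\]
Consequently the left side tends to zero almost surely.
\end{theorem}

Writing $\varepsilon_n$ for this bound, we obtain $R_{\alpha+\varepsilon_n}(P)\subset R_\alpha(P_n)\subset R_{\alpha-\varepsilon_n}(P)$ for all $\alpha\in(\varepsilon_n,1-\varepsilon_n]$ at once. The order $n^{-1/2}$ cannot be improved. Indeed, if $P$ is uniform on two points $a$ and $b$, then $\BZD(a,P_n)=P_n(\{a\})$ whenever $P_n(\{a\})\ge\gamma$.

Theorems \ref{th:stable} and \ref{th:rate} would say little if the depth were always tiny. The next result shows that it is not, and ties the regions to those of the halfspace depth.

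\begin{theorem}\label{th:tukey}
For every $P$, we have $\max_x\BZD(x,P)\ge1/(d+1)$, and
\[
\frac{\HD(x,P)}{d+1}\le\BZD(x,P)\le\max\{2\,\HD(x,P),\,\gamma\}\qquad\text{for all }x\in\R^d .
\]
Moreover, for every $\alpha\in(0,1]$ with $\alpha\ge\gamma$,
\[
\{x:\HD(x,P)\ge(d+1)\alpha\}\subset R_\alpha(P)\subset\{x:\HD(x,P)\ge\alpha/2\}.
\]
\end{theorem}

Thus every deepest point has halfspace depth at least $1/(2d+2)$. If fewer than $n/(2d+2)$ observations are replaced, the deepest points stay in the convex hull of the untouched ones.

We finally return to classification. The maximum depth rule assigns a point to the class in which it is deepest. \cite{GC2005} proved its optimality in elliptical location models for several classical depths. The same holds here, for arbitrarily heavy tails.

\begin{proposition}\label{pr:class}
\begin{itemize}
\item[(a)] If $P$ has an almost everywhere positive density, then its deepest point is unique, and $\BZD(\cdot,P)$ is strictly decreasing along every ray from that point.
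\item[(b)] Let two equally likely classes have densities $\psi((x-\theta_j)^\top\Sigma^{-1}(x-\theta_j))$, $j=1,2$, where $\Sigma$ is positive definite, $\theta_1\ne\theta_2$, and $\psi$ is positive and strictly decreasing. As both training samples grow, the risk of the maximum $\BZD$ rule tends almost surely to the Bayes risk.
\end{itemize}
\end{proposition}

\section{Illustrations}\label{Sec:Ill}

We first describe the computation, and then give examples in which the depth can be found or bounded by hand.

\bigskip
\emph{$\diamond$ The computational issue.} By \eqref{eq:signed} and \eqref{eq:Rn}, we have $\BZD(x,P_n)\ge\alpha$ if and only if the following system in $(p,w,c)$ is feasible:
\begin{equation}\label{eq:LP}
\begin{cases}
\sum_{i=1}^n p_i\tilde X_i=\tx,\qquad\sum_{i=1}^n w_i=1,\\[1ex]
n\alpha\,w_i\tilde X_i=\sum_{j=1}^n c_{ij}\tilde X_j,& i=1,\dots,n,\\[1ex]
-\tau_\alpha w_i\le p_i\le\tau_\alpha w_i,\qquad -w_j\le c_{ij}\le w_j,& i,j=1,\dots,n .
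\end{cases}
\end{equation}
The system has $n^2+2n$ variables and $O(n^2+nd)$ linear constraints, and it remains linear when $x$ is also a variable. So $R_\alpha(P_n)$ is a polytope. Linear programs with rational coefficients are solvable in polynomial time \citep{Sch1986}, and we obtain the following.

\begin{proposition}\label{pr:comp}
For rational input, each of the following can be done deterministically in time polynomial in $n$, $d$, $k$ and the bit length of the input:
\begin{itemize}
\item[(a)] deciding whether $x\in R_\alpha(P_n)$, and maximizing a linear function over $R_\alpha(P_n)$;
\item[(b)] computing $\BZD(x,P_n)$ within $2^{-k}$;
\item[(c)] finding a point whose depth is at least $1/(d+1)$ and within $2^{-k}$ of the maximum.
\end{itemize}
\end{proposition}

Indeed, (a) is a single linear program. Parts (b) and (c) follow by bisection in $\alpha$, which for (c) starts from the level $1/(d+1)$ supplied by Theorem~\ref{th:tukey}.

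For large $n$ one may apply Theorem~\ref{th:rate} with $P_n$ in the role of $P$. A random subsample of size $d^2/\varepsilon^2$, up to logarithmic factors, reproduces the whole depth function within $\varepsilon$ with high probability.

\bigskip
\emph{$\diamond$ Examples.} (S1) Let the data be the $d+1$ vertices of a simplex, with barycentric coordinates $\lambda_i(x)$, and take $\gamma=1/(d+1)$. The choice $\ell=\lambda_i$ in \eqref{eq:bal} shows that no $w$ is $\alpha$-balanced for $\alpha>1/(d+1)$. For the remaining $\alpha$, every $w$ is. Therefore
\[
\BZD(x,P_n)=\frac1{(d+1)\sum_i|\lambda_i(x)|}.
\]
So the bound on the maximum in Theorem~\ref{th:tukey} is attained. For $d\ge2$ these contours keep the asymmetry of the simplex. Those of $\LD_q$ are always symmetric about the mean, because $S_q(\bar X+tz,P_n)=|t|\,S_q(\bar X+z,P_n)$.

(S2) Let the data be $\pm e_1,\dots,\pm e_d$. Any $w$ charges some pair $\pm e_j$, and the choice $\ell(y)=y_j$ in \eqref{eq:bal} gives $\alpha\le1/d$. Hence $\BZD(0,P_n)\le1/d$, whereas $\HD(0,P_n)=1/2$. The factor $d+1$ in Theorem~\ref{th:tukey} is thus of the right order for this depth.

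(S3) At elliptical distributions the maximal depth is much larger than in the worst case.

\begin{proposition}\label{pr:ell}
Let $P$ be a nondegenerate elliptical distribution with center $\theta$ and $P(\{\theta\})=0$. Then $\BZD(\theta,P)\ge1/(5\sqrt d)$. If $\sup_A|P(A)-Q(A)|\le\varepsilon<1/(30\sqrt d)$, then every deepest point of $Q$ lies in the compact set $R_{1/(5\sqrt d)-6\varepsilon}(P)$.
\end{proposition}

The associated median therefore has a breakdown point of order at least $d^{-1/2}$ at such models. For comparison, monotone affine equivariant M-estimators of location and scatter have breakdown point at most $1/(d+1)$ \citep{Mar1976}.

\section{Concluding remarks}\label{Sec:Con}

We have shown that affine invariance, convex contours, positivity outside the convex hull, distribution-free stability and polynomial-time computation can all be had in one depth. Signed weights enter twice. In \eqref{eq:Rn} they carry the depth beyond the convex hull, which was their purpose in \cite{LLL2017}. In \eqref{eq:signed} they turn a robustness condition in all directions into a linear program.

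Several questions remain. We do not know whether $\BZD(\cdot,P)$ determines $P$, as the zonoid depth does for integrable distributions. We also do not know whether the factor $d\log^2(2n)$ in Theorem~\ref{th:rate} can be reduced to $\sqrt d$. Finally, the program \eqref{eq:LP} is larger than the one for the zonoid depth, and we have not studied its numerical performance.

\section*{Appendix: Detailed proofs of the main results}

Throughout, $m=d+1$, $B$ is the Euclidean unit ball of $\R^m$, and $C$ denotes absolute constants. For a convex set $K$, we write $h_K$ for its support function, $K^\circ$ for its polar and $\|\cdot\|_K$ for its gauge. A zonotope is a finite sum of segments, and it is \emph{centered} if it is symmetric about $0$.

We use two simple facts. First, the inclusion in \eqref{eq:G} is equivalent to
\begin{equation}\label{eq:G2}
\alpha\,g(y)|u^\top\ty|\le\int g(z)|u^\top\tilde z|\,dP(z)\quad\text{almost everywhere, for each }u\in\R^m,
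\end{equation}
because a countable dense set of $u$ suffices. In particular $g\le1/\alpha$. Second, if $\int g\,dP=1$, then
\begin{equation}\label{eq:top}
\tx\in Z(P,g)\quad\Longleftrightarrow\quad\tx=\int g\,\ty\,dP .
\end{equation}
Indeed, $\int cg\,dP=1$ and $|c|\le1$ force $c=1$ almost everywhere on $\{g>0\}$.

\begin{proof}[Proof of Theorem \ref{th:depth}]
\emph{Property P1.} An invertible affine map of $y$ acts on $\ty$ as an invertible linear map. All the conditions defining $R_\alpha(P)$ are preserved by such a map.

\emph{Property P4.} Let $E$ be the linear span of $\{\ty:y\in\operatorname{supp}P\}$. Choose an open ball $U\subset\R^d$ so large that $\{\ty:y\in U\cap\operatorname{supp}P\}$ spans $E$, and let $g=\mathbf 1_U/P(U)$. The support function of $Z(P,g)$ vanishes exactly on $E^\perp$, so $Z(P,g)$ is a neighborhood of $0$ in $E$. The vector $g(y)\ty$ is bounded and lies in $E$ almost surely. Hence $g\in\G_\alpha(P)$, and $R_\alpha(P)\ne\emptyset$, for all small $\alpha$. If $\gamma>0$, then $\tau_\alpha\to\infty$ as $\alpha\to0$, so each $x$ with $\tx\in E$ belongs to some $R_\alpha(P)$.

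\emph{Property P2.} The sets $\G_\alpha(P)$ and the numbers $\tau_\alpha$ are nonincreasing in $\alpha$, so the regions are nested. Comparing support functions gives
\begin{equation}\label{eq:add}
Z(P,(1-t)g_0+tg_1)=(1-t)Z(P,g_0)+tZ(P,g_1),\qquad t\in[0,1].
\end{equation}
Hence $\G_\alpha(P)$ and $R_\alpha(P)$ are convex.

Let $\alpha_k\to\alpha$ with $\alpha_k\ge\alpha_*>0$, and let $x_k\in R_{\alpha_k}(P)$. Write $\tx_k=\int f_k\ty\,dP$, where $|f_k|\le\tau_{\alpha_k}g_k$ and $g_k\in\G_{\alpha_k}(P)$. Choose $r$ with $P(\|\ty\|>r)\le\alpha_*/2$. For a coordinate $j$, the essential supremum $M$ of $g_k|\ty_j|$ is finite by \eqref{eq:G2}, and
\[
\alpha_*M\le\int g_k|\ty_j|\,dP\le r+M\alpha_*/2 .
\]
So $M\le2r/\alpha_*$, and the functions $g_k\|\ty\|$ and $f_k\|\ty\|$ are uniformly bounded. Along a subsequence they converge weakly in $L^2(P)$, say to $g\|\ty\|$ and $f\|\ty\|$.

The functions $\ty/\|\ty\|$ and $|u^\top\ty|/\|\ty\|$ are bounded, so all the integrals above converge. Almost everywhere inequalities are preserved by weak limits. Therefore $g\in\G_\alpha(P)$ and $|f|\le\tau_\alpha g$, and the subsequence of $x_k$ converges to a point of $R_\alpha(P)$.

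Taking $\alpha_k=\alpha$ shows that $R_\alpha(P)$ is compact. Taking $x_k=x$ and $\alpha_k\uparrow\alpha$ shows that $R_\alpha(P)=\{x:\BZD(x,P)\ge\alpha\}$. Since the regions are nonempty for small $\alpha$, the remaining assertions follow.

\emph{Property P3.} By P1, the points $x$ and $2\theta-x$ have the same depth. By P2, their midpoint is at least as deep.
\end{proof}

Theorems \ref{th:stable} and \ref{th:rate} both follow from one deterministic estimate. Let $\F$ be the class of functions
\begin{equation}\label{eq:F}
f(y)=\frac{(h_L(\ty))_+}{\|\ty\|_K},
\end{equation}
where $K\subset\R^m$ is a centered zonotope with nonempty interior and $L\subset K^\circ$ is a zonotope, not necessarily centered. These functions take values in $[0,1]$. Put
\[
\Delta(P,Q)=\sup_{f\in\F}\Big|\int f\,dP-\int f\,dQ\Big| .
\]
The value $f(y)$ is continuous in the segments that generate $K$ and $L$. So a countable subclass of $\F$ is dense for pointwise convergence, and the suprema over $\F$ below are measurable.

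The minimax step in the next lemma is modeled on the proof of the dense model theorem \citep{RTTV2008,Gow2010}.

\begin{lemma}\label{lem:transfer}
If $3\Delta(P,Q)<\alpha\le1$, then $R_\alpha(P)\subset R_{\alpha-3\Delta(P,Q)}(Q)$. Consequently,
\[
\sup_x|\BZD(x,P)-\BZD(x,Q)|\le3\Delta(P,Q).
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(P,Q)$. Let $g\in\G_\alpha(P)$ and $Z=Z(P,g)$, and suppose $\tx\in\tau_\alpha Z$. Put $z_0=\int g\ty\,dP$ and
\[
\rho(y)=\max\{r\ge0:r\ty\in Z\}.
\]
By \eqref{eq:G}, we have $\alpha g=a\rho$ $P$-almost everywhere for some function $a$ with values in $[0,1]$.

\emph{Step 1: test functions.} Let $\mathcal T$ be the convex hull of the functions $\rho(y)|u^\top\ty|$ and $\rho(y)\,u^\top\ty$ with $h_Z(u)\le1$. They are bounded by one in absolute value. We claim that
\begin{equation}\label{eq:test}
\int f_+\,dQ\ge\int f_+\,dP-\Delta\qquad\text{for all }f\in\mathcal T .
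\end{equation}
Each $f\in\mathcal T$ has the form $\rho(y)h_L(\ty)$, where $L$ is a zonotope on which $h_Z\le1$. Choose centered zonotopes $K_k\supset Z$ with nonempty interior that converge to $Z$. Then $1/\|\ty\|_{K_k}\to\rho(y)$ for every $y$, and $s_k=\max\{1,\max_{u\in L}h_{K_k}(u)\}\to1$. The functions \eqref{eq:F} built from $K_k$ and $L/s_k$ belong to $\F$ and converge pointwise to $f_+$. Dominated convergence gives \eqref{eq:test}.

\emph{Step 2: a weight function for $Q$.} The set $\{b\in L^2(Q):0\le b\le1\}$ is convex and weakly compact. The quantity $\int bf\,dQ-\int af\,dP$ is affine in $f$, and it is affine and weakly continuous in $b$. By the minimax theorem of \cite{Fan1953} and by \eqref{eq:test},
\[
\max_b\inf_{f\in\mathcal T}\Big(\int bf\,dQ-\int af\,dP\Big)=\inf_{f\in\mathcal T}\Big(\int f_+\,dQ-\int af\,dP\Big)\ge-\Delta .
\]
Take a maximizer $b$, and put $w=b\rho/\alpha$ and $\delta=\Delta/\alpha<1/3$. We have
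\[
\int a\rho|u^\top\ty|\,dP=\alpha h_Z(u),\qquad\int a\rho\,\ty\,dP=\alpha z_0 .
\]
So the two types of test functions give the first two of the following relations, and the definition of $\rho$ gives the third:
\[
Z(Q,w)\supset(1-\delta)Z,\qquad z_0-\int w\ty\,dQ\in\delta Z,\qquad\alpha\,w(y)\ty\in Z\ \text{ for all }y .
\]

\emph{Step 3: correcting the mean.} Put $t=\delta/(1-\delta)<1$. The first two relations show that $z_0-\int w\ty\,dQ\in tZ(Q,w)$. Hence this vector equals $\int cw\ty\,dQ$ for some $c$ with $|c|\le t$.

Let $g'=(1+c)w\ge0$ and $Z'=Z(Q,g')$. Then $\int g'\ty\,dQ=z_0$, and in particular $\int g'dQ=1$. Moreover,
\[
Z'\supset(1-t)(1-\delta)Z=(1-2\delta)Z,\qquad\alpha g'(y)\ty\in(1+t)Z=(1-\delta)^{-1}Z .
\]
Since $(1-\delta)(1-2\delta)\ge1-3\delta$, we get $g'\in\G_{\alpha'}(Q)$ with $\alpha'=\alpha(1-3\delta)=\alpha-3\Delta$.

If $\alpha\ge\gamma$, then \eqref{eq:top} gives $\tx=z_0\in Z'$. If $\alpha<\gamma$, then
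\[
\tau_{\alpha'}Z'\supset\frac{\gamma(1-2\delta)}{\alpha(1-3\delta)}Z\supset\tau_\alpha Z\ni\tx .
\]
In both cases $x\in R_{\alpha'}(Q)$. The last assertion follows by exchanging $P$ and $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stable}]
The members of $\F$ take values in $[0,1]$, so $\Delta(P,Q)\le\sup_A|P(A)-Q(A)|$. Now apply Lemma~\ref{lem:transfer}.
\end{proof}

For Theorem~\ref{th:rate} we need the entropy of $\F$. For $\eta\in(0,1/2]$, let $s(\eta)$ be the least integer such that every centered zonotope $K\subset\R^m$ satisfies $K'\subset K\subset(1+\eta)K'$ for some sum $K'$ of at most $s(\eta)$ centered segments. We use two published bounds:
\begin{equation}\label{eq:s}
s(\eta)\le C\eta^{-2}m\log m\qquad\text{and}\qquad s(\eta)\le C'_m\,\eta^{-2+\kappa_m},
\end{equation}
where $C'_m$ and $\kappa_m>0$ depend only on $m$. The first is due to \cite{Tal1990}, and the second follows from \cite{Mat1996}.

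\begin{lemma}\label{lem:entropy}
For every probability measure $Q$ and $\eta\in(0,1/2]$, the class $\F$ can be covered by $N$ balls of radius $C\eta$ in $L^2(Q)$, where
\[
\log N\le Cm\,(m+s(\eta))\log(m/\eta).
\]
\end{lemma}

\begin{proof}
Let $f$ be as in \eqref{eq:F}. By John's theorem, there is an invertible $A$ with $B\subset K_1:=AK\subset\sqrt m\,B$. Put $L_1=A^{-\top}L$, so that $L_1\subset K_1^\circ\subset B$. By homogeneity, $f=\phi\circ\omega_A$, where
\[
\omega_A(y)=\frac{A\ty}{\|A\ty\|_\infty},\qquad\phi(\omega)=\frac{(h_{L_1}(\omega))_+}{\|\omega\|_{K_1}}\quad\text{on }S=\{\omega:\|\omega\|_\infty=1\}.
\]
The numerator and denominator of $\phi$ are $1$-Lipschitz for the Euclidean norm. On $S$ the denominator is at least $m^{-1/2}$, and $0\le\phi\le1$. Hence
\begin{equation}\label{eq:lip}
|\phi(\omega)-\phi(\omega')|\le2m\|\omega-\omega'\|_\infty\qquad(\omega,\omega'\in S).
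\end{equation}
We cover the functions $\phi$ and the maps $\omega_A$ separately.

\emph{Step 1: the functions $\phi$.} Write $L_1=a+L_0$ with $L_0$ centered. Since $K_1^\circ$ is convex and symmetric, it contains both $a$ and $L_0$. Replace $K_1$ and $L_0$ by their approximations with $s=s(\eta)$ segments. The endpoints of these segments lie in $\sqrt m\,B$. Round the endpoints, and also $a$, to the grid of mesh $\eta/(sm^2)$.

Rounding moves the approximation of $K_1$, which contains $B/2$, by at most $\eta/4$ in Hausdorff distance. So the two operations together change the denominator of $\phi$ by a factor $1+O(\eta)$.

The approximation of $L_0$ changes the numerator by at most $\eta\|\omega\|_{K_1}$. Rounding changes it by at most $\eta m^{-3/2}\|\omega\|\le\eta\|\omega\|_{K_1}$. Thus $\phi$ changes by at most $C\eta$, uniformly on $S$.

There are at most $(Csm^{5/2}/\eta)^{(2s+1)m}$ rounded configurations. By \eqref{eq:s}, the logarithm of this number is at most $Csm\log(m/\eta)$.

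\emph{Step 2: the maps $\omega_A$.} Put $\delta=\eta/m$. Suppose that $A_1,\dots,A_M$, with $M\ge2$, satisfy
\[
\int\|\omega_{A_i}-\omega_{A_j}\|_\infty^2\,dQ>\delta^2\qquad(i\ne j).
\]
The integrand is at most $4$, so each pair of maps differs by more than $\delta/2$ on a set of $Q$-measure at least $\delta^2/8$. Draw $k=\lceil16\delta^{-2}\log M\rceil$ independent points from $Q$. A union bound shows that there are points $y_1,\dots,y_k$ such that each pair differs by more than $\delta/2$ at one of them.

Let $J=\lceil2/\delta\rceil$, and consider the $H=km^2(2J+1)$ linear forms
\[
A\mapsto(A\ty_i)_j-\frac rJ(A\ty_i)_l,\qquad i\le k,\quad j,l\le m,\quad r=-J,\dots,J .
\]
Their signs determine, for each $i$, which coordinates of $A\ty_i$ have the largest modulus and what signs those coordinates have. They also place the ratio of every coordinate to a largest one in an interval of length $1/J$. So the signs determine each $\omega_A(y_i)$ within $1/J\le\delta/2$, and $A_1,\dots,A_M$ have distinct sign vectors.

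Now $H$ linear forms on $\R^{m^2}$ have at most $\sum_{i\le m^2}2^i\binom Hi\le(2H+1)^{m^2}$ sign vectors. Therefore
\[
\log M\le m^2\log(Cm^2\delta^{-3}\log M),
\]
which implies $\log M\le Cm^2\log(m/\eta)$. A maximal separated family is thus a $\delta$-net of this size.

By \eqref{eq:lip}, composing the members of the two nets gives the required cover.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Let $N(\eta)$ be the supremum over $Q$ of the covering numbers of $\F$ in $L^2(Q)$ at radius $\eta$. Symmetrization and Dudley's entropy bound \citep[Chapters 4 and 5]{Wai2019} give, for every $\eta_0\in[0,1]$,
\[
E\,\Delta(P_n,P)\le C\eta_0+\frac C{\sqrt n}\int_{\eta_0}^1\sqrt{\log N(\eta)}\,d\eta .
\]
By Lemma~\ref{lem:entropy} and the second bound in \eqref{eq:s}, the integral converges for $\eta_0=0$. Its value is bounded in terms of $d$ alone.

For the other bound we may assume $n\ge m^2$, since it is trivial otherwise. Take $\eta_0=n^{-1/2}$. For $\eta\ge\eta_0$, the first bound in \eqref{eq:s} gives $\log N(\eta)\le Cm^2\eta^{-2}\log^2n$. So the integral is at most $Cm\log^2n$.

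One observation changes $\Delta(P_n,P)$ by at most $1/n$. By the bounded differences inequality, with probability at least $1-\beta$,
\[
\Delta(P_n,P)\le E\,\Delta(P_n,P)+\sqrt{\log(1/\beta)/(2n)} .
\]
Lemma~\ref{lem:transfer} now gives the stated bound. Almost sure convergence follows by taking $\beta=n^{-2}$ and using the Borel--Cantelli lemma.
\end{proof}

The lower bounds in Theorem~\ref{th:tukey} require a supply of balanced weights. The fixed point equation below is a constrained version of the change of density of \cite{Lew1978}. It is related to the normalizations of \cite{Tyl1987} and \cite{For2002}, the latter of which \cite{Che2024} used to find deep points. The new feature is that the weights must lie in a prescribed cone.

\begin{lemma}\label{lem:fixed}
Let $\mathcal C\subset[0,\infty)^n$ be a closed convex cone and let $h\in(0,1]$. Suppose that for all $r_1,\dots,r_n>0$ there is $w\in\mathcal C$ with
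\begin{equation}\label{eq:hyp}
w_ir_i\le1\ \text{ for all }i,\qquad\frac1n\sum_{i=1}^n w_ir_i\ge h .
\end{equation}
Then $\mathcal C$ contains an $(h/m)$-balanced vector.
\end{lemma}

\begin{proof}
Write $v_i=\tilde X_i$ and fix $\eta>0$. Let $\mathcal V$ be the set of symmetric $m\times m$ matrices $V$ with $\tr V=1$ and $V\succeq\eta(1+m\eta)^{-1}I$. It is nonempty, compact and convex. For $V\in\mathcal V$, put
\[
r_i=(v_i^\top V^{-1}v_i)^{1/2}\ge1,\qquad\sigma(u)=(u^\top Vu)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $|u^\top v_i|\le r_i\sigma(u)$.

Let $\mathcal W(V)\subset[0,1]^n$ be the set of $w\in\mathcal C$ that satisfy \eqref{eq:hyp} for these $r_i$. It is nonempty, compact and convex. For $w\in\mathcal W(V)$, put
\[
M(V,w)=\frac1n\sum_{i=1}^n\frac{w_i}{r_i}v_iv_i^\top+\eta I .
\]
Each matrix $w_iv_iv_i^\top/r_i$ is at most $V$. So $\tr M\le1+m\eta$, and hence $M/\tr M\in\mathcal V$.

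The correspondence $V\mapsto\{M(V,w)/\tr M(V,w):w\in\mathcal W(V)\}$ has a closed graph. Its values are convex, because each is the trace one section of the cone generated by a convex set. By Kakutani's theorem, there are $V\in\mathcal V$, $w\in\mathcal W(V)$ and $\lambda>0$ with $M(V,w)=\lambda V$. Multiplying by $V^{-1}$ and taking traces gives
\[
\lambda m\ge\frac1n\sum_{i=1}^n w_ir_i\ge h .
\]
Hence, for all $u$ and $i$,
\[
w_i|u^\top v_i|\le\sigma(u),\qquad\frac hm\sigma(u)^2\le u^\top Mu\le\sigma(u)\,\frac1n\sum_{j=1}^n w_j|u^\top v_j|+\eta\|u\|^2 .
\]

Let $\eta\to0$ along a sequence for which $V$ and $w$ converge. The limit $V$ may be singular, but it has trace one, and the limit $w$ lies in $\mathcal C$. In the limit,
\[
\frac hm\,w_i|u^\top v_i|\le\frac hm\,\sigma(u)\le\frac1n\sum_{j=1}^n w_j|u^\top v_j|\qquad\text{for all }u\text{ and }i .
\]
Since $\sigma$ is not identically zero, $w\ne0$. Dividing $w$ by the sum of its entries gives \eqref{eq:bal} with $\alpha=h/m$.
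\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tukey}]
\emph{Lower bounds for a sample.} The cone $\mathcal C=[0,\infty)^n$ satisfies \eqref{eq:hyp} with $h=1$, by taking $w_i=1/r_i$. Lemma~\ref{lem:fixed} then gives $R_{1/m}(P_n)\ne\emptyset$.

Next suppose that $h=\HD(x,P_n)>0$, and take
\[
\mathcal C=\Big\{w\in[0,\infty)^n:\ \sum_{i=1}^n w_i(X_i-x)=0\Big\}.
\]
For any $r_1,\dots,r_n>0$, linear programming duality gives
\[
\max\Big\{\sum_{i=1}^n a_i:\ a\in[0,1]^n,\ \sum_{i=1}^n a_i\frac{X_i-x}{r_i}=0\Big\}=\min_{u\in\R^d}\sum_{i=1}^n\Big(1+\frac{u^\top(X_i-x)}{r_i}\Big)_+ .
\]
Every $i$ with $u^\top(X_i-x)\ge0$ contributes at least one to the right side, and there are at least $nh$ such $i$. So $w_i=a_i/r_i$ satisfies \eqref{eq:hyp} for an optimal $a$. By Lemma~\ref{lem:fixed}, $x$ is an $(h/m)$-balanced mean. Hence $\BZD(x,P_n)\ge h/m$.

\emph{Lower bounds in general.} Take i.i.d.\ samples from $P$. Almost surely, $\HD(x,P_n)\to\HD(x,P)$ by the Glivenko--Cantelli theorem for halfspaces. Also $\BZD(\cdot,P_n)\to\BZD(\cdot,P)$ uniformly, by Theorem~\ref{th:rate}. So both lower bounds pass to $P$.

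\emph{Upper bound.} Let $x\in R_\alpha(P)$ with $\alpha\ge\gamma$. By \eqref{eq:top}, $x=\int g(y)\,y\,dP$ for some $g\in\G_\alpha(P)$. It suffices to bound $P(H)$ for $H=\{\ell\ge0\}$, where $\ell$ is affine and $\ell(x)=0$. Then $\int g\ell\,dP=0$.

Let $M$ be the essential supremum of $g|\ell|$, which is finite. By \eqref{eq:G2},
\[
\alpha M\le\int g|\ell|\,dP=2\int g\,\ell_+\,dP\le2MP(H).
\]
If $M>0$, this gives $P(H)\ge\alpha/2$. If $M=0$, then $g$ vanishes almost everywhere outside $H$, and $g\le1/\alpha$ gives $P(H)\ge\alpha$. Thus $\HD(x,P)\ge\alpha/2$. Together with P2, this proves the remaining assertions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:class}]
(a) Since hyperplanes are $P$-null, $Z(P,g)$ has nonempty interior whenever $g$ is not almost everywhere zero. Let $\alpha_0$ be the maximal depth, so that $\alpha_0\ge1/m\ge\gamma$.

Let $x_0$ and $x_1$ be deepest points, with weight functions $g_0,g_1\in\G_{\alpha_0}(P)$ and zonoids $Z_0,Z_1$. Put $\bar g=(g_0+g_1)/2$ and $Z=(Z_0+Z_1)/2=Z(P,\bar g)$. Let $\rho_0,\rho_1,\rho$ be the radial functions of $Z_0,Z_1,Z$. Then
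\[
\rho(\ty)\ge\tfrac12\big(\rho_0(\ty)+\rho_1(\ty)\big)\ge\alpha_0\bar g(y)\qquad\text{almost everywhere.}
\]

Suppose that $\rho(\ty)>\alpha_0\bar g(y)$ on a set of positive measure, and let $g^*(y)=\rho(\ty)/\alpha_0$. Then $Z(P,g^*)=Z+Z(P,g^*-\bar g)\supset(1+\varepsilon)Z$ for some $\varepsilon>0$, while $\alpha_0g^*(y)\ty\in Z$. After normalization, $g^*$ belongs to $\G_{(1+\varepsilon)\alpha_0}(P)$. Its mean is then deeper than $\alpha_0$, which is impossible.

Hence $\rho(\ty)=(\rho_0(\ty)+\rho_1(\ty))/2$ for Lebesgue almost all $y$. By continuity, homogeneity and symmetry, this holds on the whole unit sphere of $\R^m$. Minkowski's inequality in $L^m$ of the sphere now gives
\[
\operatorname{vol}(Z)^{1/m}\le\tfrac12\operatorname{vol}(Z_0)^{1/m}+\tfrac12\operatorname{vol}(Z_1)^{1/m},
\]
and the Brunn--Minkowski inequality gives the reverse. Equality in Minkowski's inequality makes $\rho_0$ and $\rho_1$ proportional. The first coordinate has maximum $1$ on both zonoids, so $Z_0=Z_1$. By \eqref{eq:top}, $x_0=x_1$.

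Now let $x\ne x_0$ have depth $\alpha$, with weight function $g$. We have $\alpha<\alpha_0$ by uniqueness, and $\alpha>0$ by Theorem~\ref{th:tukey}. For $t\in(0,1)$, put
\[
x_t=(1-t)x+tx_0,\qquad g_t=(1-t)g+tg_0,\qquad Z_t=Z(P,g_t).
\]
By \eqref{eq:add}, and because $Z_0$ has nonempty interior, there is $\varepsilon>0$ such that almost everywhere
\[
\alpha g_t(y)\ty\in(1-t)Z(P,g)+t(\alpha/\alpha_0)Z_0\subset(1-\varepsilon)Z_t .
\]
Also $\tx_t\in(1-t)\tau_\alpha Z(P,g)+tZ_0$. This set equals $Z_t$ if $\alpha\ge\gamma$, and it lies in the interior of $\tau_\alpha Z_t$ if $\alpha<\gamma$. In either case $x_t\in R_{\alpha'}(P)$ for some $\alpha'>\alpha$. This proves strict monotonicity.

(b) By P1, P3 and part (a), the depth in class $j$ is a strictly decreasing function of $(x-\theta_j)^\top\Sigma^{-1}(x-\theta_j)$. This function is the same for both classes. So the population rule is the Bayes rule, and its ties form a hyperplane. By Theorem~\ref{th:rate}, almost surely the sample rule eventually agrees with it at each point off this hyperplane. Dominated convergence finishes the proof.
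\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:ell}]
By P1, we may assume that $\theta=0$ and $X=RU$, where $R>0$ and $U$ is uniform on the unit sphere and independent of $R$. Put $\kappa=E|U_1|$, so that $\kappa\ge\sqrt{2/(\pi d)}$. Let $r$ be a median of $R$, and let $g(y)=\min\{1,r/\|y\|\}$.

For $\ell(y)=a+b^\top y$, we have $g|\ell|\le|a|+r\|b\|$. By symmetry,
\[
E\,g(X)|\ell(X)|\ge\max\{|a|\,Eg(X),\ E\,g(X)|b^\top X|\}\ge\tfrac12\max\{|a|,\ \kappa r\|b\|\}\ge\frac{|a|+r\|b\|}{2(1+1/\kappa)} .
\]
Since $2(1+1/\kappa)\le5\sqrt d$, the normalization of $g$ belongs to $\G_{1/(5\sqrt d)}(P)$. Its mean is $0$, which proves the first assertion.

If $x$ is a deepest point of $Q$, then two applications of Theorem~\ref{th:stable} give
\[
\BZD(x,P)\ge\BZD(x,Q)-3\varepsilon\ge\BZD(\theta,Q)-3\varepsilon\ge\frac1{5\sqrt d}-6\varepsilon .\qedhere
\]
\end{proof}

\end{document}
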